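# How Many Annotations Are Needed to Find an Accurate Clustering in a Hierarchical Decomposition?

Claude

*Autonomous unpublished manuscript*

## Abstract

The VI-Cut method flattens a hierarchical clustering by choosing the cut closest, in variation of information (VI), to a set of known annotations. We ask how close such a procedure can come to the complete, unknown annotation. We assume that each element belongs to one of $k$ classes and that $m$ uniformly random elements are annotated. We compare the expected VI of the output with that of the best cut, in the worst case over all trees and annotations. A randomized variant of VI-Cut comes within a factor of 2, plus any fixed additive error, using $O(k)$ annotations. No method achieves a smaller factor with $k^{1+o(1)}$ annotations. Among methods that return a cut, the optimal excess VI is $\Theta(\log^2k/\log m)$ for all $m\ge k\ge2$. If the output need not be a cut, $k^{3+o(1)}$ annotations are necessary and sufficient for any fixed excess. None of the upper bounds depends on the size or shape of the tree.

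## 1. Introduction

Proteins in an interaction network and 16S sequences in an environmental sample are routinely arranged in a tree, which must then be divided into complexes or species. Navlakha, White, Nagarajan, Pop and Kingsford [10] proposed letting the annotated elements make this decision. Their VI-Cut algorithm finds the cut with the smallest variation of information [9] to the known annotations. They evaluated it by hiding up to 90% of the annotations at random and comparing the output with the full truth.

Their experiments thus measure accuracy on all elements, while their optimality guarantee covers only the annotated ones. Closing this gap is our first problem.

**Problem 1 (Cutting from a Sample).** *Given a hierarchical decomposition and the annotations of $m$ random elements, find a cut whose VI distance to the complete annotation is close to $\mathrm{OPT}$, the distance achieved by the best cut.*

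A biologist may be equally content with a good clustering that is not a cut.

**Problem 2 (Clustering from a Sample).** *Given the same input, find any clustering whose VI distance to the complete annotation is not much larger than $\mathrm{OPT}$.*

The number $k$ of classes is typically far smaller than the number $n$ of elements, so we want guarantees that do not involve $n$. This is difficult because the best cut may have many more clusters than there are annotations.

**Our contributions.** We give polynomial-time algorithms and lower bounds for both problems. For a sufficiently small fixed $\varepsilon>0$, the worst-case numbers of random annotations are as follows.

| Target for the expected VI | Output | Annotations necessary and sufficient |
|---|---|---|
| $2\,\mathrm{OPT}+\varepsilon$ | a cut, or any clustering | $\Theta(k)$ |
| $\mathrm{OPT}+\varepsilon$ | a cut | $\exp\Theta(\log^2k/\varepsilon)$ |
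| $\mathrm{OPT}+\varepsilon$ | any clustering | $k^{3+o(1)}$ |

**Improvement with few annotations.** The worst-case error of VI-Cut grows without bound in $n$ (Section 2.2). Two changes repair this: we measure cluster sizes on all elements, and we draw the weight of the size term at random. The result achieves the factor 2, which is optimal at this annotation budget.

**Improvement with many annotations.** Insisting on a cut is expensive. With only two classes, excess error $\varepsilon$ already requires $e^{\Theta(1/\varepsilon)}$ annotations. Allowing one extra cluster of unclassified elements makes the cost polynomial in $k$ and $1/\varepsilon$.

### 1.1 Related work: learning a cut from labels

Sample bounds for choosing a cut are known for other losses. Dasgupta and Hsu [4] study the error of majority labels. Kushagra et al. [6] and Vitale et al. [16] study the fraction of misclassified pairs. These losses are bounded averages and do not control VI. For example, with $k$ equal classes, the clustering into singletons misclassifies at most a $1/k$ fraction of pairs but has VI distance $\log(n/k)$. We know of no earlier guarantee for Problem 1 or 2 that is independent of $n$.

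The objective we minimize has the form of the deterministic information bottleneck [13]. Tiffeau-Mayer [14] studies the same trade-off for cluster validation. Generalization bounds for the information bottleneck [12] depend on the number of clusters, which is unbounded here.

We borrow three ideas. Parametric families of optimal prunings come from Breiman et al. [2] and, with an entropy penalty, from Chou et al. [3]. Obtaining a factor 2 by being as close to every candidate as the truth is comes from the work of Bousquet, Kane and Moran on density estimation [1]; Mahalanabis and Štefankovič [7] had earlier obtained that factor for two candidates by randomization. Our cubic lower bound uses Poisson moment matching, as in lower bounds for estimating support size and entropy [11, 17].

## 2. Methods

### 2.1 Measuring accuracy on all elements

Let $T$ be a rooted tree whose leaves form a set $E$ of $n$ elements. We identify a node with the set of leaves below it. A *cut* is a partition of $E$ into nodes. Every element has exactly one annotation in $\{1,\dots,k\}$, where $k\ge2$, and $D$ is the resulting clustering.

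Let $p$ be the uniform distribution on $E$. A clustering is a random variable under $p$, and

$$VI(C,D)=H(C\mid D)+H(D\mid C)$$

is a metric [9]. Logarithms are natural. Let $\mathrm{OPT}$ be the minimum of $VI(C,D)$ over cuts $C$, and call $VI(C,D)-\mathrm{OPT}$ the *excess* of a clustering $C$. The one-cluster cut shows that $\mathrm{OPT}\le\log k$. Differences in VI can be computed from

$$\Psi(C)\doteq H(C)+2H(D\mid C)=VI(C,D)+H(D).$$

A method sees $T$, $k$, and $m$ elements drawn independently from $p$, with their annotations. A uniformly random $m$-subset can simulate such draws, so our upper bounds also cover the protocol of [10]. We write $\hat p$ for the empirical distribution, and $\hat H,\hat I$ for entropy and mutual information under $\hat p$. An *adaptive* method may instead choose its $m$ elements one at a time. Methods may be randomized, and expectations include their randomness.

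### 2.2 Choosing a cut with a random trade-off

**Why VI-Cut must be changed.** VI-Cut minimizes $\frac12\hat H(C)+\hat H(D\mid C)$, so clusters without annotations cost nothing.

Take $k=2$ and $\eta=1/\lceil10\log m\rceil$. Hang $\eta n$ single leaves from a path, and end the path at a node that splits into two equal pure groups with different annotations. As $m\to\infty$, with probability tending to 1, the cut into the two groups and the single leaves has empirical VI at most $0.1+o(1)$. Every cut that keeps the groups together has empirical VI at least $\log2-o(1)$. VI-Cut therefore separates the groups, which isolates all the hanging leaves. Its true VI is then at least $\eta\log n-\log2$, although $\mathrm{OPT}\le\log2$.

**Algorithm.** For $\theta\in[0,1]$, let $C_\theta$ be a cut minimizing

$$\theta H(C)+\hat H(D\mid C),\tag{1}$$

with ties broken by a fixed rule. The true entropy $H(C)$ is available because it depends only on the tree. Objective (1) is the sum, over the nodes of the cut, of

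$$q_\theta(x)=\theta\,p(x)\log\frac1{p(x)}+\hat p(x)\hat H(D\mid x).$$

The dynamic program of [10] therefore finds $C_\theta$: at each node, compare $q_\theta(x)$ with the sum of the optimal values of the children. The randomized method draws one $\theta$ uniformly from $[0,1]$ and returns $C_\theta$.

### 2.3 Leaving some elements unclassified

Let $F$ be a family of disjoint subsets of $E$. Let $P_F$ be the clustering consisting of these sets and one *pool* that contains all remaining elements. Write $\eta(F)$ for the mass of the pool, and set

$$R(F)=\sum_{x\in F}p(x)H(D\mid x),\qquad \Lambda(F)=H(P_F)+2R(F)+2\eta(F)\log k .$$

This charges the pool as though all classes were equally frequent in it, so $\Psi(P_F)\le\Lambda(F)$.

The *pooled method* replaces $R$ by its empirical version $\hat R$ and minimizes the resulting score over families of at most $\lceil k^2\log m\rceil$ disjoint nodes. It returns $P_F$.

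This takes polynomial time. For every subtree, number of chosen nodes, and number of covered leaves, store the least total of the scores $2q_{1/2}(x)$. Combine the children's tables one at a time. At the root, add $\eta\log(k^2/\eta)$, where $\eta$ is the uncovered fraction.

## 3. Results and Discussion

All upper bounds hold for every tree and every annotation, with absolute constants. All lower bounds hold for binary trees. The proofs are in the appendix.

### 3.1 A linear number of annotations gives the factor 2

**Theorem 1.** *(a) Let $m\ge k$ and $\delta=\sqrt{k/m}\,\log^{3/2}(em/k)$. For $\theta$ uniform in $[0,1]$,*

$$\mathbb E\,VI(C_\theta,D)\le2\,\mathrm{OPT}+O(\delta).$$

*The fixed choice $\theta=1/2$ gives $3\,\mathrm{OPT}+O(\delta)$.*

*(b) Fix $\beta\in[1,2)$ and $\rho<2/\beta$, and let $k\to\infty$ with $k\le m=k^{\beta+o(1)}$. No method guarantees expected VI at most $\rho\,\mathrm{OPT}+o(\log k)$.*

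*(c) If $k$ is even and $m\le k/4$, every method has expected VI at least $\frac14\log2$ on some instance with $\mathrm{OPT}=0$.*

*Parts (b) and (c) hold even for adaptive methods that return arbitrary clusterings.*

Thus $O(k\varepsilon^{-2}\log^3(2/\varepsilon))$ annotations give $2\,\mathrm{OPT}+\varepsilon$ for $0<\varepsilon\le1$. The classes may have any sizes, and some may be absent from the sample.

The proof does not estimate the VI of every cut. It shows that, for each cut $C$, the expected distance from $C_\theta$ to $C$ is at most $VI(C,D)+O(\delta)$.

### 3.2 Cuts approach the optimum only logarithmically

**Theorem 2.** *Let $m\ge k\ge2$.*

*(a) The expected excess of $C_{1/2}$ is $O(\log^2k/\log m)$.*

*(b) Every method that returns a cut, even an adaptive one, has expected excess at least $\log^2k/(84\log m)$ on some instance.*

So using the true cluster sizes is enough to make VI-Cut optimal among cutting methods, up to a constant factor in worst-case excess. The slow rate is caused by the definition of a cut. Reaching a valuable split deep in the tree forces every side branch above it to be clustered separately, and there can be too many such branches to inspect.

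### 3.3 With a pool, the required number of annotations is cubic

**Theorem 3.** *(a) For $m\ge k$, the pooled method has expected excess at most $O\big(\sqrt{k^3/m}\,\log^{3/2}m\big)$.*

*(b) For every $\beta<3$ there is $c>0$ such that the following holds for all large $k$. Every method that receives $m\le k^\beta$ random annotations and returns an arbitrary clustering has expected excess at least $c\log k$ on some instance.*

The exponent has a simple origin. After pooling, about $k^2$ clusters matter, and measuring the entropy of the annotations in one of them takes about $k$ samples. Part (b) shows that neither factor can be saved.

## 4. Conclusion

A constant number of random annotations per class suffices to come within a factor of 2 of the best cut, up to a small additive error. Removing that factor costs $k^{3+o(1)}$ annotations, and $k^{\Theta(\log k)}$ if the answer must itself be a cut.

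These are worst-case statements about expected error, under uniform sampling and one annotation per element. We have not tested the methods on biological data. The exact best factor for $m=k^\beta$ with $1<\beta<3$ remains open, as does the question of whether adaptive annotation can lower the exponent 3.

## Appendix: Proofs of Theorems 1, 2 and 3

### A.1 Preliminaries

Write $h$ for the binary entropy function. We use the following standard facts.

**(F1)** Fix a linear order on $E$ and $J\ge1$. The expected maximum of $|\hat p(U)-p(U)|$ over unions $U$ of at most $J$ intervals is $O(\sqrt{J/m})$. This is the VC bound [15, Section 8.3], since these sets have VC dimension at most $2J$.

**(F2)** Two distributions on $N+1$ points at total variation distance $t$ have entropies differing by at most $t\log N+h(t)\le t\log(eN/t)$ [18].

**(F3)** For a fixed clustering $C$, concavity gives $\mathbb E\hat H(D\mid C)\le H(D\mid C)$. Also $H(D)-\mathbb E\hat H(D)\le(k-1)/m$. Indeed, this difference is the expected relative entropy of the empirical class distribution from the true one, which is at most the expected $\chi^2$ divergence.

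**(F4)** For any partition of $E$ into sets $U$, we have $VI(C,D)\ge\sum_Up(U)\,VI_U(C,D)$, where $VI_U$ is computed within $U$. This holds because conditioning reduces entropy.

Several lower bounds annotate disjoint blocks independently at random. Given a method's coins, queries and answers, the blocks it has not queried remain independent with their original distributions. A lower bound on the average over such random instances holds for at least one instance.

For $J\ge1$, let $V(J)$ be the maximum of $|\hat p(U)-p(U)|$ over unions of at most $J$ nodes. Let $\Delta(J)$ be the maximum of $|\hat R(F)-R(F)|$ over families of at most $J$ disjoint nodes.

**Lemma 1.** *For $m\ge k$, we have $\mathbb EV(J)=O(\sqrt{J/m})$ and $\mathbb E\Delta(J)=O(\sqrt{kJ/m}\,\log m)$.*

*Proof.* Nodes are intervals in depth-first order, so (F1) gives the first bound.

For the second, assume $kJ\le m$, since otherwise $\Delta(J)\le\log k$ suffices. Given $F$, let $Z(e)=(x,D(e))$ if $e\in x\in F$, and let $Z(e)=*$ on the pool. Then $R(F)=H(Z)-H(P_F)$, and $P_F$ is a function of $Z$.

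Order $E$ by annotation, breaking ties in depth-first order. Each event $Z=(x,d)$ is then an interval. By (F1), the true and empirical laws of $Z$ are within total variation distance $t$, simultaneously for all $F$, where $t\le 1$ and $\mathbb Et=O(\sqrt{kJ/m})$. By (F2), $\Delta(J)\le2t\log(ekJ/t)$. Finally, use $t\log(1/t)\le t\log m+1/m$. □

**Lemma 2.** *Every clustering $C$ has, for every integer $J\ge1$, a subfamily $F$ of at most $J$ clusters, chosen without reference to $D$, such that*

$$\Psi(P_F)\le\Lambda(F)\le\Psi(C)+2e^{-J/k^2}\log k .$$

*Proof.* Start with all clusters in the pool. While $|F|<J$ and some pooled cluster has more than a $1/k^2$ fraction of the pool's mass, move it to $F$. At the end,

$$\Psi(C)\ge H(P_F)+\eta(F)H(C\mid\text{pool})+2R(F).$$

If $|F|<J$, then the pool is empty or $H(C\mid\text{pool})\ge2\log k$, so $\Lambda(F)\le\Psi(C)$. Otherwise $\eta(F)\le(1-k^{-2})^J\le e^{-J/k^2}$. □

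### A.2 Proof of Theorem 1

Let $\Gamma=\max_C\,[\hat I(C;D)-H(C)]$, where the maximum is over cuts.

**Lemma 3.** *For every sample and every cut $C$,*

$$\int_0^1VI(C_\theta,C)\,d\theta\le H(C)+2\hat H(D\mid C)-\hat H(D)+\Gamma .$$

*Moreover, $VI(C_{1/2},C)$ is at most twice the right-hand side.*

*Proof.* Represent a cut by the set of internal nodes strictly above it. The sets that arise are exactly those closed under taking ancestors, and we call them *closed*. Unions and intersections of closed sets are closed. For an internal node $x$, put

$$W_x=p(x)H(\text{child}\mid x)\ge0,\qquad G_x=\hat p(x)\hat I(\text{child};D\mid x)\ge0,$$

where "child" is the child of $x$ containing the element. Extend $W$ and $G$ additively to sets.

By the chain rule, the cut represented by $A$ has entropy $W(A)$, and its empirical mutual information with $D$ is $G(A)$. The common refinement of the cuts $A$ and $B$ is the cut $A\cup B$. Their VI distance is therefore $W(A\triangle B)$.

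Let $A_\theta$ represent $C_\theta$, and let $B$ represent $C$. By (1), $A_\theta$ maximizes $f_\theta=G-\theta W$ over closed sets. Let $X_\theta$ maximize $f_\theta$ over closed supersets of $B$, and let $Y_\theta$ maximize it over closed subsets of $B$. For every closed $X$,

$$f_\theta(X\cup A_\theta)+f_\theta(X\cap A_\theta)=f_\theta(X)+f_\theta(A_\theta).$$

Each term on the left is at most $f_\theta(A_\theta)$, so each is at least $f_\theta(X)$. We may therefore choose the maximizers so that $Y_\theta\subseteq A_\theta\subseteq X_\theta$. This gives

$$VI(C_\theta,C)\le W(X_\theta\setminus B)+W(B\setminus Y_\theta)=W(X_\theta)-W(Y_\theta).\tag{2}$$

The functions $\theta\mapsto f_\theta(X_\theta)$ and $\theta\mapsto f_\theta(Y_\theta)$ are maxima of finitely many affine functions. They have subgradients $-W(X_\theta)$ and $-W(Y_\theta)$. The right-hand side of (2) thus integrates to

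$$[f_0(X_0)-f_0(Y_0)]+[f_1(Y_1)-f_1(X_1)].$$

The cut into single leaves determines $D$, so $f_0(X_0)=\hat H(D)$. Also $f_0(Y_0)=G(B)=\hat I(C;D)$. The first bracket therefore equals $\hat H(D\mid C)$. The second is at most $\Gamma-f_1(B)=\Gamma+H(C)-\hat I(C;D)$. Adding them proves the first claim.

By convexity, $W(X_\theta\setminus B)$ and $W(B\setminus Y_\theta)$ are monotone in $\theta$. Both are nonnegative, so the value of each at $1/2$ is at most twice its integral. □

**Lemma 4.** *For $m\ge k$, we have $\mathbb E\,\Gamma=O(\delta)$.*

*Proof.* Fix a cut $C$ and $\sigma>0$. Call a cluster *large* if $p(c)>\sigma$. Let $\eta(\sigma)$ and $\hat\eta$ be the true and empirical total masses of the other clusters. Merging those clusters and using the chain rule gives

$$\hat I(C;D)\le\sum_{c\text{ large}}\hat p(c)\log\frac1{\hat p(c)}+\hat\eta\log\frac k{\hat\eta}.$$

Apply $a\log(1/a)\le a\log(1/b)+b-a$, with $b=p(c)$ for the large clusters and $b=k\sigma$ for the last term. We obtain

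$$\hat I(C;D)\le\log\frac1\sigma-\sum_{c\text{ large}}\hat p(c)\log\frac{p(c)}\sigma+k\sigma-\eta(\sigma).$$

Since $H(C)\ge\log(1/\sigma)-\sum_{c\text{ large}}p(c)\log(p(c)/\sigma)$, it follows that

$$\hat I(C;D)-H(C)\le k\sigma-\eta(\sigma)+\int_\sigma^1\sum_{c:\,p(c)>s}\big(p(c)-\hat p(c)\big)\frac{ds}s.\tag{3}$$

We now choose $\sigma$ according to $C$. Let $L=\lceil\log_2(m/k)\rceil$ and $\sigma_j=2^{-j}/k$ for $0\le j\le L$. Take $\sigma=\sigma_j$ for the least $j$ with $\eta(\sigma_j)\ge k\sigma_j$, or for $j=L$ if there is none. Either way, $k\sigma-\eta(\sigma)\le k/m$.

For each $i<j$, the clusters with mass in $(\sigma_{i+1},\sigma_i]$ have total mass below $k\sigma_i$, so there are fewer than $2k$ of them. Hence at most $k(2L+1)$ clusters are large. Splitting the integral in (3) at $1/k$ gives a bound that no longer depends on $C$:

$$\Gamma\le\frac km+L\,V\big(k(2L+1)\big)+\int_{1/k}^1V(1/s)\frac{ds}s.$$

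By Lemma 1, its expectation is $O((L+1)^{3/2}\sqrt{k/m})$. □

**Part (a).** Apply Lemma 3 to an optimal cut $C$ and take expectations. By (F3) and Lemma 4, the right-hand side has expectation at most $\mathrm{OPT}+O(\delta)$. Both claims follow from $VI(C_\theta,D)\le VI(C_\theta,C)+\mathrm{OPT}$.

**Part (b).** Take $M=\lceil m\log k\rceil$ blocks of $s=\lceil2k^2/M\rceil$ elements each, in a binary tree in which every block is a node. For large $k$ we have $s\le k\le M$. Each block is independently *pure* or *mixed*, with equal probabilities. A pure block receives a single uniform annotation. The elements of a mixed block receive independent uniform annotations.

Two independent random elements have the same annotation with probability at most $1/M+1/k\le2/k$. Since $H(D)\ge-\log\sum_dp(d)^2$, Jensen's inequality gives $\mathbb EH(D)\ge\log(k/2)$. The cut that keeps pure blocks whole and splits mixed blocks into singletons determines $D$. Therefore

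$$\mathbb E\,\mathrm{OPT}\le\log M+\tfrac12\log s-\log(k/2)=(\beta/2+o(1))\log k.\tag{4}$$

Now condition on the method's coins, queries and answers, which fix its output $C$. Let $U$ be the union of the unqueried blocks, and let $u=|U|$. Then $u\ge(1-1/\log k)\,n\ge k^2$. Restrict $C$ and $D$ to $U$.

For $e\in U$, let $z=z_e$ be the size of its cluster. Let $Z_e$ count the members of that cluster that share its annotation, including $e$. The mean of $Z_e$ is at most $\min(z,s)+z/k$ if the block of $e$ is pure, and at most $1+z/k$ if it is mixed. By Jensen's inequality,

$$2\,\mathbb E\log Z_e\le\log\big[(\min(z,s)+z/k)(1+z/k)\big]\le\log\big[z(3+u/k^2)\big]\le\log\frac{4zu}{k^2}.$$

Writing out the entropies gives

$$VI_U(C,D)=\frac1u\sum_{e\in U}\log\frac{z_e}{Z_e^2}+\log u-H(D\mid U),$$

where $H(D\mid U)\le\log k$ is the entropy of $D$ within $U$. Hence $\mathbb E\,VI_U(C,D)\ge\log(k/4)$. By (F4), $\mathbb E\,VI(C,D)\ge(1-o(1))\log k$. Together with (4), this excludes every $\rho<2/\beta$.

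**Part (c).** Take $k/2$ pairs of sibling leaves. Independently annotate pair $i$ by $(2i-1,2i-1)$ or $(2i-1,2i)$, with equal probabilities. Then $\mathrm{OPT}=0$. At least half the pairs are unqueried. On each of these the output has VI equal to $\log2$ with probability $1/2$. Now apply (F4). □

### A.3 Proof of Theorem 2

**Part (a).** Comparison with the one-cluster cut shows that both $C_{1/2}$ and any optimal cut have entropy at most $2\log k$. If $m<k^4$, the bound $VI(C_{1/2},D)\le3\log k$ is enough.

Let $m\ge k^4$, and let $C$ be a cut with $H(C)\le2\log k$. At most $\sqrt m$ of its clusters have mass above $m^{-1/2}$. The others have total mass at most $4\log k/\log m$, and their empirical mass exceeds this by at most $V(\sqrt m)$. Consequently,

$$|\hat H(D\mid C)-H(D\mid C)|\le\xi\doteq\Delta(\sqrt m)+\Big(\frac{4\log k}{\log m}+V(\sqrt m)\Big)\log k .$$

The cut $C_{1/2}$ minimizes $H(C)+2\hat H(D\mid C)$, so its excess is at most $4\xi$. By Lemma 1,

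$$\mathbb E\xi\le\frac{4\log^2k}{\log m}+O(m^{-1/8}\log m)=O\Big(\frac{\log^2k}{\log m}\Big).$$

**Part (b).** Let $M=2m$, $L=\lceil20\log m/\log k\rceil$ and $\eta=1/L$. Take $M$ *blocks* of $k$ elements, and a *core* made of $k$ groups of $(L-1)M$ elements. The blocks have total mass $\eta$.

The tree begins with a path of $M$ nodes, each having one block as a child. The other child of the last path node is the core. Complete this to a binary tree in which each group is a node.

Group $d$ has annotation $d$. Each block is independently, with equal probabilities, *pure* (all annotations equal 1) or *mixed* (annotations $1,\dots,k$). Let $C^\circ$ be the cut consisting of the groups, the pure blocks, and the single elements of the mixed blocks. Then

$$\Psi(C^\circ)=H(C^\circ)\le\log k+h(\eta)+\eta\log M .$$

For a cut $C$, let $t_b\in[0,\log k]$ be its entropy within block $b$. Put $\ell_b=t_b$ if $b$ is pure and $\ell_b=\log k-t_b$ if $b$ is mixed. We claim that

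$$\Psi(C)-\Psi(C^\circ)\ge\frac\eta M\sum_b\ell_b.\tag{5}$$

Suppose first that the core lies inside one cluster. Then $\Psi(C)\ge2(1-\eta)\log k$. We have $\eta\le1/20$, $h(\eta)\le\frac13\log k$ and $\eta\log M\le\frac1{10}\log k$. The left side of (5) is therefore at least $\eta\log k$, which bounds the right side.

Otherwise $C$ refines the partition into the core and the blocks, as does $C^\circ$. By the chain rule, the left side of (5) is the mass-weighted sum of the differences of $\Psi$ within these parts. The difference is nonnegative within the core, where $C^\circ$ equals $D$. It is $t_b$ within a pure block. Within a mixed block it is $t_b+2(\log k-t_b)-\log k=\ell_b$. This proves (5).

At least $M/2$ blocks are unqueried, and for each of them $\ell_b$ has conditional mean $\frac12\log k$. The expected excess is thus at least $\frac14\eta\log k\ge\log^2k/(84\log m)$. □

### A.4 Proof of Theorem 3

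**Part (a).** Put $J=\lceil k^2\log m\rceil$. Let $F^*$ be the family that Lemma 2 extracts from an optimal cut $C^*$, and let $F$ be the method's choice. Then

$$\Psi(P_F)\le\Lambda(F)\le\Lambda(F^*)+4\Delta(J)\le\Psi(C^*)+\frac{2\log k}m+4\Delta(J).$$

Lemma 1 completes the proof.

**Part (b).** We build two scenarios that the sample cannot distinguish. In one, the cut into blocks beats the one-cluster cut; in the other, it loses. The next lemma will show that no clustering does well in both. For distributions $\mu_1,\dots,\mu_M$ and a probability vector $q$, write $q\mu=\sum_bq_b\mu_b$.

**Lemma 5.** *Fix a constant $K$, and let $k\le M\le k^2$ and $\log^4k\le s\le k$. Suppose each of $M$ blocks carries a distribution on at most $Ks$ atoms, each of probability at most $K/s$. Give all atoms independent uniform annotations, and let $\mu_b$ be the resulting distribution of annotations in block $b$. With probability $1-o(1)$ as $k\to\infty$, every probability vector $q$ satisfies*

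$$H(q\mu)\ge\log s+\frac{\log(k/s)}{\log M}H(q)-O(\log\log k).$$

*Proof.* For nonempty sets $Q$ of blocks and $S$ of annotations, let $e(Q,S)$ count the atoms of $Q$ whose annotations lie in $S$. This count is binomial with mean at most $Ks|Q||S|/k$. A binomial variable is at least $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean [8, Theorem 4.4]. Take

$$x=6Ks|Q||S|/k+4(|Q|+|S|)\log_2k .$$

There are at most $k^{2i+j}$ pairs with $|Q|=i$ and $|S|=j$. So, with probability $1-o(1)$, all pairs satisfy

$$e(Q,S)=O(\log k)\big(|Q|+|S|+s|Q||S|/k\big).$$

Assume this event and fix $q$. Draw $b$ from $q$ and $d$ from $\mu_b$. Put $X=-\log q_b$ and $Y=-\log(q\mu)(d)$. The event $\lfloor X\rfloor=i$, $\lfloor Y\rfloor=j$ involves at most $e^{i+1}$ blocks and $e^{j+1}$ annotations, and each atom involved is drawn with probability at most $Ke^{-i}/s$. The event therefore has probability

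$$O(\log k)\big(1/s+e^{j-i}/s+e^j/k\big).$$

This is $O(\log^{-3}k)$ when $j\le\min(i+\log s,\log k)-4\log\log k$. Also, $X>\log M+\log\log k$ with probability at most $1/\log k$. Summing over the $O(\log^2k)$ remaining pairs $(i,j)$, we find that with probability $1-O(1/\log k)$,

$$Y\ge\min(X+\log s,\log k)-O(\log\log k).$$

Let $\omega=\log(k/s)/\log M\in[0,1]$. The minimum above is at least $\log s+\omega\min(X,\log M)$, and it is at most $\log k$. Since $Y\ge0$, the exceptional event costs only $O(1)$ in expectation. Finally, $\mathbb EY=H(q\mu)$ and

$$H(q)-\mathbb E\min(X,\log M)=\sum_{b:\,q_b<1/M}q_b\log\frac1{Mq_b}\le1.\qquad\square$$

**The two scenarios.** Choose $\gamma\in(0,1/4)$ with $\beta\le3-4\gamma$, and an integer $r\ge4/\gamma$. From here on, constants may depend on $\gamma$ and $r$. Put

$$a_j=2^{1-r}\binom rj,\qquad\eta=\frac\gamma{2-2\gamma+\gamma a_0},\qquad\tau=\eta\gamma a_0,\qquad M=\lceil k^{2-\gamma}\rceil,\qquad s=k^{1-\gamma}.$$

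The $a_j$ with odd $j$ sum to 1, as do those with even $j$. Call the scenarios *odd* and *even*, and put $a=0$ in the first and $a=a_0$ in the second. Independently for each of $M$ blocks $b$, construct two distributions, giving every atom an independent uniform annotation.

- The distribution $\mu_b$ comes from $\lceil\log^4k\rceil$ equally likely atoms.
- For each $j\in\{1,\dots,r\}$ of the scenario's parity, create an independent $\mathrm{Poisson}(sa_j/j)$ number of atoms of weight $j/s$. Add weight $a$ spread uniformly over all $k$ annotations, and normalize to obtain $\nu_b$. Let $\nu'_b$ be obtained by normalizing the atoms alone. (A zero measure is normalized to the uniform distribution.)

Block $b$ consists of $N$ elements annotated independently from $\pi_b=(1-\eta)\mu_b+\eta\nu_b$. Here $N$ is sufficiently large as a function of $k$. Both scenarios use the same binary tree, in which each block is a node.

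Let $\kappa=\eta(1-\gamma+\gamma a)$. By the choice of $\eta$, the number $2\kappa-\gamma$ equals $-\tau$ in the odd scenario and $+\tau$ in the even one.

**No clustering is good in both scenarios.** By Poisson tail bounds, with probability $1-o(1)$ the atoms of every $\nu_b$ have total weight $1-a+o(1)$, uniformly in $b$. Each $\nu'_b$ then has at most $2s$ atoms, each of probability at most $2r/s$. Let $\mathcal G$ be the event that this holds and that the conclusion of Lemma 5 holds for both $(\mu_b)$ and $(\nu'_b)$. It has probability $1-o(1)$.

On $\mathcal G$ we have, pointwise and uniformly in $b$,

$$\pi_b\ge(1-o(1))\big[(1-\eta)\mu_b+\eta(1-a)\nu'_b+\eta a\cdot\mathrm{Uniform}\big].$$

Write $x=H(q)/\log M$. Lemma 5 gives $H(q\mu)\ge(x-o(1))\log k$ and $H(q\nu')\ge(1-\gamma+\gamma x-o(1))\log k$. By concavity of entropy, uniformly in $q$,

$$H(q\pi)\ge\big(\kappa+(1-\kappa)x-o(1)\big)\log k.\tag{6}$$

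Let $C$ be the method's output. Apply Lemma 2 with $J=k^3$ to obtain a clustering $P$ with at most $k^3+1$ clusters. It depends only on $C$ and satisfies $\Psi(P)\le\Psi(C)+o(1)$. For $c\in P$, put $q_c(b)=p(c\cap b)/p(c)$, and define

$$\alpha=1-\frac1{\log M}\sum_{c\in P}p(c)H(q_c)\in[0,1].$$

The number $\alpha$ depends only on the output. Since $\alpha\log M$ is the mutual information between $P$ and the block, $H(P)\ge\alpha\log M$.

Condition on the atoms, the sample and the method's coins. The annotations of unsampled elements are still independent with laws $\pi_b$. Each joint mass $p(c,d)$ therefore differs from $p(c)(q_c\pi)(d)$ by at most $m/n+n^{-1/2}$ in expected absolute value. The number of pairs $(c,d)$ is bounded in terms of $k$. So, for $N$ large enough, (F2) shows that the conditional mean of $H(D\mid P)$ is within 1 of $\sum_cp(c)H(q_c\pi)$. By (6), on $\mathcal G$ the conditional mean of $\Psi(C)$ is at least

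$$\big[\alpha(2-\gamma)+2\kappa+2(1-\kappa)(1-\alpha)-o(1)\big]\log k=\big[2+\alpha(2\kappa-\gamma)-o(1)\big]\log k .$$

In the even scenario, the one-cluster cut has $\Psi\le2\log k$. In the odd scenario, on $\mathcal G$,

$$H(\pi_b)\le\log2+\log\lceil\log^4k\rceil+\eta\log(2s)=(\kappa+o(1))\log k .$$

By concavity, the cut into blocks then has mean $\Psi$ at most $(2-\tau+o(1))\log k$, given the atoms. Excess is always at least $-\log k$, so the complement of $\mathcal G$ costs only $o(\log k)$. The expected excesses in the two scenarios are therefore at least

$$\big(\tau(1-\mathbb E_{\rm odd}\,\alpha)-o(1)\big)\log k\qquad\text{and}\qquad\big(\tau\,\mathbb E_{\rm even}\,\alpha-o(1)\big)\log k.\tag{7}$$

**The sample cannot distinguish the scenarios.** Let $\lambda=k^{-\gamma}$ and $u=\lambda s=k^{1-2\gamma}$. For each block, form a randomly ordered list of annotations as follows. Each atom of weight $j/s$ contributes its annotation $\mathrm{Poisson}(\lambda j)$ times, and a further $\mathrm{Poisson}(ua)$ entries are independent and uniform. Given the atoms, this list is a sequence of independent draws from $\nu_b$ of Poisson length.

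With probability $1-o(1)$, every list has length at least $u/2$ and the $m$ sampled elements are distinct. With the same probability no block is sampled more than $u/2$ times, because $m/M\le k^{1-3\gamma}$. Hence one procedure, the same in both scenarios, simulates the sample from the lists and the $\mu_b$ with total variation error $o(1)$. The $\mu_b$ are independent of the lists and have the same law in both scenarios. It remains to compare the lists.

For one block, let $F_i$ count the atoms that contribute exactly $i\ge1$ entries, counting each extra uniform entry as an atom that contributes once. Atom annotations are independent and uniform, so the law of the list given $(F_i)$ does not depend on the scenario. By Poisson marking [5], the $F_i$ are independent Poisson variables with means

$$u\sum_ja_j\varphi_i(\lambda j),\qquad\varphi_i(z)=\frac{e^{-z}z^{i-1}}{i!}.$$

The sum is over $0\le j\le r$ of the scenario's parity, and $j=0$ accounts for the extra entries.

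The two means differ by $u2^{1-r}$ times an $r$-th finite difference of $\varphi_i$ with step $\lambda$. On $[0,1]$, Leibniz's rule gives $|\varphi_i^{(r)}|\le i^r/i!$. So, once $r\lambda\le1$, the means differ by at most $u\lambda^ri^r/i!$. Two Poisson laws differ in total variation by at most the difference of their means. Summing over $i$ and over blocks bounds the distance between the two laws of the lists by

$$Mu\lambda^r\sum_{i\ge1}\frac{i^r}{i!}=O(k^{3-\gamma r})=o(1).$$

It follows that $\mathbb E_{\rm odd}\,\alpha=\mathbb E_{\rm even}\,\alpha+o(1)$. The bounds in (7) then sum to $(\tau-o(1))\log k$. For large $k$, one of them is at least $\frac\tau3\log k$. □

## References

[1] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019. arXiv:1902.05876.

[2] L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

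[3] P. A. Chou, T. Lookabaugh, and R. M. Gray. Optimal pruning with applications to tree-structured source coding and modeling. *IEEE Trans. Inf. Theory*, 35(2):299–315, 1989.

[4] S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. In *ICML*, 2008.

[5] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[6] S. Kushagra, S. Ben-David, and I. Ilyas. Semi-supervised clustering for de-duplication. arXiv:1810.04361, 2018.

[7] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. In *COLT*, 2008.

[8] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[9] M. Meilă. Comparing clusterings—an information based distance. *J. Multivariate Analysis*, 98(5):873–895, 2007.

[10] S. Navlakha, J. White, N. Nagarajan, M. Pop, and C. Kingsford. Finding biologically accurate clusterings in hierarchical decompositions using the variation of information. In *RECOMB*, 2009.

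[11] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39(3):813–842, 2009.

[12] O. Shamir, S. Sabato, and N. Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411:2696–2711, 2010.

[13] D. J. Strouse and D. J. Schwab. The deterministic information bottleneck. arXiv:1604.00268, 2016.

[14] A. Tiffeau-Mayer. External clustering validation by the homogeneity-parsimony trade-off. arXiv:2607.20799, 2026.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] F. Vitale, A. Rajagopalan, and C. Gentile. Flattening a hierarchical clustering through active learning. In *NeurIPS*, 2019. arXiv:1906.09458.

[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62(6):3702–3720, 2016.

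[18] Z. Zhang. Estimating mutual information via Kolmogorov distance. *IEEE Trans. Inf. Theory*, 53(9):3280–3282, 2007.
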